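# The Statistical Price of Proportionality in Virtual Democracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual democracy holds elections on predicted preferences. We ask how many voters it needs in order to choose $k$ out of $m$ alternatives so that the voters' *true* preferences are represented proportionally. We work with approval ballots whose entries are predicted independently, under a known but arbitrary noise model with finitely many outputs. For every such model we identify an explicit quantity $H$ that answers the question. An efficient rule attains justified representation with $e^{O(H)}\operatorname{poly}(k)\log m$ voters, and, when $k\ge 32$ and $m\ge 4k$, every rule needs $e^{\Omega(H)}$ voters, up to a constant factor. For a fixed model this yields a dichotomy. Polynomially many voters suffice if some prediction certifies approval, and otherwise the dependence on $k$ is $\exp(\Theta(k^{1/3}))$. We also determine the tradeoff between the number of voters and the size of the smallest group that can be guaranteed representation.

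## 1 Introduction

A democratic decision procedure is expected to follow majorities, and also to give minorities their share. When it fills $k$ seats, a like-minded group comprising a $1/k$ fraction of the voters should not be left with nothing.

Can this promise be kept if nobody actually votes? In *virtual democracy* (Noothigattu et al., 2018; Kahng et al., 2019), a learned model of each voter casts the ballot. Kahng et al. asked which outcomes survive the mistakes of these models. They treated each predicted ranking as a noisy copy of that voter's own true ranking, and showed that Borda count preserves large score gaps, whereas pairwise-majority consistent rules can fail despite large margins.

Their positive result rests on averaging, since a Borda score is a sum over voters. Proportionality is a different kind of requirement. A group has a complaint when its members approve *none* of the winners, and a predictor that errs 10% of the time credits each of them with about $k/10$ winners. The voters whom proportionality is meant to protect therefore appear to be well served. The issue also matters for recent systems that seek representative slates using preferences predicted by language models (Fish et al., 2024). We are led to the following question:

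> *How many voters are needed before an outcome computed from predicted preferences can be guaranteed to represent the true preferences proportionally?*

### 1.1 Our Approach and Results

We keep the premise of Kahng et al. that the true profile is arbitrary and each voter is observed once, through noise. We move from rankings to approval ballots, the standard setting for proportionality. Each true vote generates an independent prediction according to a known *predictor*. This covers the Mallows model for approval ballots, unequal error rates, confidence levels, and missing votes.

Say that a committee satisfies *$s$-JR* if every group of at least $sn/k$ of the $n$ voters who share an approved alternative has some member who approves a winner. The case $s=1$ is justified representation (JR). For each predictor we define a number $H=H(k,s)$ by a one-dimensional maximization. Our main results (Theorems 4.1 and 5.1) show that, for $m\ge4k$ and $s\le k/32$, the number $n^\star$ of voters needed to guarantee $s$-JR satisfies

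$$\tfrac1{200}\,e^{cH}\;\le\; n^\star\;\le\; C k^5e^{CH}\ln m, \tag{1}$$

where $c,C>0$ are universal constants. The lower bound holds for all rules. The upper bound is attained by an efficient rule. A variant attains the much stronger axiom EJR+ with $k^{O(1+H(k,1))}\log m$ voters.

Evaluating $H$ gives the following consequences for $m\ge4k$ (Section 6).

- **A dichotomy.** For a fixed predictor, polynomially many voters suffice if and only if some prediction is issued only for approved alternatives. Otherwise the dependence on $k$ is $\exp(\Theta(k^{1/3}))$. Thus a predictor that misses 99% of approvals but invents none is on the easy side, and one that invents approvals at any fixed positive rate is on the hard side.
- **A square-root law.** Consider yes/no predictions with false positive rate $p$ and both error rates at most $1/3$. Once $n\ge\operatorname{poly}(k,\log m)$, the best achievable $s$ is $\Theta\big(1+\sqrt{pk}/(\log n)^{3/2}\big)$. For fixed $p>0$ and polynomially many voters, the share of the electorate needed to be sure of a seat rises from $1/k$ to $1/\sqrt k$, up to logarithmic factors.

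Neither noise nor proportionality is expensive on its own. Approval scores, as fractions of the electorate, can be estimated within $\epsilon$ from $O(\epsilon^{-2}\log m)$ voters under any fixed predictor. JR can be attained from a sample of $\operatorname{poly}(k)\log m$ true ballots.

### 1.2 Related Work

JR is due to Aziz et al. (2017), and EJR+ to Brill and Peters (2023). Our rule modifies the local search version of proportional approval voting (PAV) of Aziz et al. (2018).

The closest work in social choice is that of Halpern et al. (2023). They run this local search on estimated marginal gains, as we do, but they obtain *correct* answers to adaptively chosen questions. They also prove polynomial lower bounds for nonadaptive questions by hiding an alternative in a profile that looks symmetric, an idea that our lower bound shares. Kehne (2026) studies proportionality from a sample of true ballots. Lindeboom et al. (2025) approximate maximum coverage from inaccurate answers that can be requested repeatedly. Boehmer, Fish, and Procaccia (2025) allow bounded errors in predicted utilities and relax proportionality accordingly. Caragiannis et al. (2020) study noisy approval ballots centered on one ground truth committee.

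The closest work in statistics concerns *population recovery* (Dvir et al., 2012), where the goal is to estimate the frequency of a given $k$-bit string to within $\epsilon$ from noisy samples. At a fixed noise rate this takes polynomially many samples under erasures (Moitra and Saks, 2013), and $\exp(\Theta(k^{1/3}\log^{2/3}(1/\epsilon)))$ samples under symmetric flips (Polyanskiy, Suresh, and Wu, 2017; De, O'Donnell, and Servedio, 2020). The exponent $1/3$ originates there, and those estimators could be combined with local search for those two predictors. But hardness of estimation does not imply hardness of finding one of the many committees that satisfy JR. Those results also do not cover general predictors or the tradeoff in $s$, and they would leave logarithmic gaps in the exponent for JR.

Finally, pairing polynomial approximation with moment matching is an established method (Linial and Nisan, 1990; Wu and Yang, 2019). We borrow the use of signed weights on perfect squares from Špalek (2008), and the use of roots at the first few integers from Kahn, Linial, and Samorodnitsky (1996).

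## 2 Preliminaries

There is a set $A$ of $m$ alternatives and a set $N=\{1,\dots,n\}$ of voters. Voter $i$ truly approves a set $A_i\subseteq A$, and these sets form the *true profile*. We let $a_{ix}=1$ if $x\in A_i$, and $a_{ix}=0$ otherwise. The utility of $i$ for $W\subseteq A$ is $u_i(W)\triangleq|A_i\cap W|$. A *committee* is a set of $k$ alternatives, where $2\le k<m$. Asymptotic notation hides universal constants unless stated otherwise.

### 2.1 Proportionality

Let $s$ be a positive integer and $W$ a committee.

- $W$ satisfies *$s$-JR* if every group $N'\subseteq N$ with $|N'|\ge sn/k$ and $\bigcap_{i\in N'}A_i\neq\emptyset$ contains a voter $i$ with $u_i(W)\ge1$.
- $W$ is *$s$-proportional* if every nonempty group $N'$ whose members approve a common alternative outside $W$ satisfies

$$\frac1{|N'|}\sum_{i\in N'}u_i(W)>\frac{k|N'|}{n}-s. \tag{2}$$

In words, such a group falls short of its share by fewer than $s$ seats. The second property implies the first. For $s=1$ it implies EJR+, which asks that such a group of size at least $\ell n/k$ contain a voter with utility at least $\ell$, for every positive integer $\ell$.

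### 2.2 The Prediction Model

A *predictor* is a pair $(P_0,P_1)$ of distinct distributions on a finite set $\mathcal Y$. For each voter $i$ and alternative $x$, a prediction $Y_{ix}$ is drawn independently from $P_{a_{ix}}$. A *rule* maps the predictions to a committee. It may be randomized and may depend on the predictor.

A *binary* predictor has $\mathcal Y=\{0,1\}$, false positive rate $p=P_0(1)$, and false negative rate $q=P_1(0)$. If $p=q=\phi/(1+\phi)$, then a predicted ballot $S$ has probability proportional to $\phi^{|S\triangle A_i|}$. This is the Mallows model around the voter's true ballot, with Hamming distance in place of Kendall tau distance.

We write $n^\star$ for the least positive integer $n_0$ such that, for every $n\ge n_0$, some rule satisfies $s$-JR with probability at least $2/3$ on every true profile.

## 3 From Predictions to Polynomials

Call $X:\mathcal Y\to\mathbb R$ *unbiased* if $\mathbb E_{P_b}[X]=b$ for $b\in\{0,1\}$. Such functions exist because $P_0\ne P_1$. For $\rho\in(0,1]$, let

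$$\nu(\rho)\triangleq\min_{X\text{ unbiased}}\Big(\operatorname{Var}_{P_0}[X]+\rho\operatorname{Var}_{P_1}[X]\Big).$$

This measures the noise on a ballot that approves about a $\rho$ fraction of the alternatives. By definition, $\nu(\rho)$ is nondecreasing and $\nu(\rho)/\rho$ is nonincreasing. In particular, $\nu$ is continuous, and is either identically zero or everywhere positive.

For $1\le s\le k$, define

$$f(j)\triangleq\frac{k\,\nu(sj^2/k)}{s^2j^3},\qquad H=H(k,s)\triangleq\sup_{0<j\le\sqrt{k/s}}\;j\ln\max\{1,f(j)\}, \tag{3}$$

where $j$ ranges over real numbers. The first lemma says that $H$ is governed by a single critical value.

**Lemma 3.1.** *If $\nu\not\equiv0$, there is $d\in(0,\sqrt{k/s}]$ such that $F\triangleq f(d)\ge1$, with $F=1$ unless $d=\sqrt{k/s}$. Moreover,*

$$H/2\le d\ln(eF)\le eH.$$

The next lemma is the statistical core of our positive result. It bounds the cost of estimating a polynomial function of a voter's true utility from her predictions.

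**Lemma 3.2.** *Let $\omega\ge1$, and let $g$ be a real polynomial of degree at most $\omega\sqrt{k/s}$ with $|g|\le B$ on $[0,2k]$. For every voter $i$, every $W$ with $|W|\le k$, and every $x\notin W$, there is a function $T_i(W,x)$ of the predictions for $i$ such that, on every true profile,*

$$\mathbb E[T_i(W,x)]=a_{ix}\,g(u_i(W)),\qquad \mathbb E[T_i(W,x)^2]\le sB^2e^{O(\omega^2(1+H))}.$$

*It can be evaluated with $O(k^2)$ arithmetic operations.*

We build suitable polynomials from the classical Fejér kernel.

**Lemma 3.3.** *For $0<\sigma\le L$ there is a polynomial $h_\sigma$ of degree at most $2\sqrt{L/\sigma}$ such that, for all $y\in[0,L]$,*

$$\max\Big\{0,\,1-\frac{3y}{\sigma}\Big\}\le h_\sigma(y)\le\frac{\sigma}{\sigma+y}.$$

*In particular, $h_\sigma(0)=1$.*

All three lemmas are proved in Appendix A.

## 4 Robustness of Polynomial PAV

We now show that proportionality survives prediction errors once the number of voters is exponential in $H$.

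**Theorem 4.1.** *There is a universal constant $C$ such that, for every predictor, all $m>k\ge2$, all $1\le s\le k$, and all $\delta\in(0,1)$, there are rules with the following guarantees. Each uses $\operatorname{poly}(n,m)$ arithmetic operations and succeeds with probability at least $1-\delta$ on every true profile.*

*(a) If $n\ge Ck^5e^{CH(k,s)}\ln(m/\delta)$, the committee satisfies $s$-JR. When $s\ge2$, it is also $s$-proportional.*

*(b) If $n\ge k^{C(1+H(k,1))}\ln(m/\delta)$, the committee is $1$-proportional, and hence satisfies EJR+.*

Under PAV, a voter who already approves $u$ winners gives weight $1/(u+1)$ to another one. The point of the proof is that we need not reproduce these weights. For $s$-proportionality, any weights between $1/(u+s)$ and $1/(u+1)$ will do. When $s\ge2$, this corridor contains a polynomial of degree $O(\sqrt{k/s})$.

Call a polynomial $g$ *admissible* if $0\le g(u)\le1/(u+1)$ for $u=0,\dots,k$. Throughout this section, let

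$$\tau\triangleq\frac2{2k+1},\qquad \epsilon\triangleq\frac15\Big(\tau-\frac1{k+1}\Big)=\frac1{5(k+1)(2k+1)}.$$

**Lemma 4.2.** *There are admissible polynomials with the following properties, where $\omega$ and $B$ are as in Lemma 3.2 and $u$ ranges over $0,\dots,k$.*

1. *For $s=1$: $g(0)=1$, with $\omega=4$ and $B=1$.*
2. *For $2\le s\le k$: $g(u)\ge1/(u+s)$, with $\omega=5$ and $B=6/s$.*
3. *For $s=1$: $g(u)\ge k\tau/(u+1)$, with $\omega=O(\sqrt{\ln k})$ and $B=k^{O(1)}$.*

*Proof.* We apply Lemma 3.3 with $L=2k+1\le3k$. For the first part, take $g=h_1$.

For the second part, take

$$g(u)=\frac{1-h_{s-1}(u+1)}{u+1}.$$

This is a polynomial because $h_{s-1}(0)=1$, and its degree is at most $2\sqrt{6k/s}$. On $[0,2k]$, Lemma 3.3 gives

$$\frac1{u+s}\le g(u)\le\min\Big\{\frac1{u+1},\frac3{s-1}\Big\}.$$

For the third part, let $r=\lceil\log_2L\rceil$ and

$$\tilde h(y)=h_{r/6}(y)^{2r}\prod_{j=1}^r\Big(1-\frac yj\Big)^2 .$$

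This nonnegative polynomial has degree $O(\sqrt{kr})$, equals $1$ at $0$, and vanishes at $1,\dots,r$. Using $r!\ge(r/e)^r$, we obtain $\tilde h\le(r^r/r!)^2\le e^{2r}$ on $[0,r]$. For $y\in[r,L]$,

$$\tilde h(y)\le\Big(\frac r{6y}\cdot\frac{ey}r\Big)^{2r}\le2^{-r}\le\frac1{2k+1}=1-k\tau.$$

Hence $g(u)=(1-\tilde h(u+1))/(u+1)$ has the required properties. $\square$

For admissible $g$, define the score of a set and the marginal gain of $x\notin W$ by

$$\Phi(W)\triangleq\frac1n\sum_{i\in N}\sum_{j=0}^{u_i(W)-1}g(j),$$

$$\Delta(W,x)\triangleq\Phi(W\cup\{x\})-\Phi(W)=\frac1n\sum_{i\in N}a_{ix}\,g(u_i(W)).$$

The following lemma adapts the local search analysis of Aziz et al. (2018) and Halpern et al. (2023).

**Lemma 4.3.** *Let $g$ be admissible, and suppose that $|\hat\Delta(W,x)-\Delta(W,x)|\le\epsilon$ whenever $|W|\le k$ and $x\notin W$. Using $\hat\Delta$, one can find in $O(k^2\ln k)$ swaps a committee $W$ with $\Delta(W,x)<\tau$ for all $x\notin W$.*

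*Proof.* Start from any committee $W$. While some $x\notin W$ has $\hat\Delta(W,x)\ge\tau-\epsilon$, form $W'=W\cup\{x\}$ and remove the $w\in W'$ that minimizes $\hat\Delta(W'\setminus\{w\},w)$. At termination, the conclusion holds.

By admissibility,

$$\sum_{w\in W'}\Delta(W'\setminus\{w\},w)=\frac1n\sum_{i:\,u_i(W')\ge1}u_i(W')\,g(u_i(W')-1)\le1.$$

The removal therefore decreases $\Phi$ by at most $1/(k+1)+2\epsilon$, whereas the addition increases it by at least $\tau-2\epsilon$. Each swap gains at least $\epsilon$, and the score of every committee lies in $[0,1+\ln k]$. $\square$

*Proof of Theorem 4.1.* For (a), take $g$ from part 1 or part 2 of Lemma 4.2, according to whether $s=1$. For (b), set $s=1$ and take $g$ from part 3. Lemma 3.2 bounds every $\mathbb E[T_i(W,x)^2]$ by a number $M$, where $M=e^{O(1+H)}$ in (a) and $M=k^{O(1+H)}$ in (b).

Clip each $T_i(W,x)$ to $[-2M/\epsilon,2M/\epsilon]$, and let $\hat\Delta(W,x)$ be the average of the clipped values. Clipping changes each expectation by at most $\epsilon/2$. The voters' predictions are independent, so Bernstein's concentration inequality gives

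$$\Pr\big[|\hat\Delta(W,x)-\Delta(W,x)|>\epsilon\big]\le2\exp\Big(-\frac{n\epsilon^2}{14M}\Big).$$

There are at most $m^{k+1}$ pairs $(W,x)$. By a union bound, the hypothesis of Lemma 4.3 holds with probability at least $1-\delta$ under the stated conditions on $n$. The rule runs the local search, computing estimates as needed and stopping after at most $(1+\ln k)/\epsilon$ swaps.

Suppose that the estimates are accurate, and let $W$ be the output. Let $N'$ be a group of $\theta n>0$ voters who approve $x\notin W$, and let $\bar u$ be their average utility. Since $g$ is nonnegative at the relevant integers,

$$\tau>\Delta(W,x)\ge\frac1n\sum_{i\in N'}g(u_i(W)).$$

With the polynomial from part 1, $\bar u=0$ implies $\theta<\tau<1/k$, which is JR. With the other two polynomials, $g(u)\ge k\tau/(u+s)$. Jensen's inequality then yields $\tau>\theta k\tau/(\bar u+s)$, which is Equation (2). $\square$

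The food bank of Kahng et al. (2019) faces a sequence of dilemmas rather than a single election. Chandak, Goel, and Peters (2024) showed that PAV is proportional across such a sequence when the approvals are known. Our estimator extends their argument to predicted approvals, provided the dilemmas are decided together.

**Corollary 4.4.** *Suppose that $A$ is partitioned into $k$ dilemmas, and one alternative must be chosen from each. Let $2\le s\le k$, and let $n$ be as in Theorem 4.1(a). An efficient rule ensures, with probability at least $1-\delta$, that Equation (2) holds for every nonempty group with a commonly approved alternative in each dilemma.*

*Proof.* Use part 2 of Lemma 4.2 and the same estimates. Change one decision at a time while some change has estimated gain at least $3\epsilon$. A gain is a difference of two marginal gains. Thus each step increases $\Phi$ by at least $\epsilon$, and at termination every change has true gain below $5\epsilon$.

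Fix a group of size $\theta n$, and sum the gains of switching each decision, separately, to the group's common alternative. A member with utility $u$ contributes $(k-u)g(u)\ge\frac{k+s}{u+s}-1$. Any other voter contributes at least $-ug(u-1)\ge-1$. By Jensen's inequality,

$$\theta\,\frac{k+s}{\bar u+s}\le1+5k\epsilon<\frac{k+s}{k},$$

so $\bar u>\theta k-s$. $\square$

## 5 Non-Robustness of All Rules with Fewer Voters

One might hope to avoid the exponential cost by not estimating utilities at all. After all, $s$-JR is a weak axiom, and many committees typically satisfy it. The next theorem shows that no rule can avoid this cost.

**Theorem 5.1.** *There is a universal constant $c>0$ such that the following holds for every predictor, all $m\ge4k$, and all $1\le s\le k/32$. If*

$$\frac{10k}s\le n\le\frac{k}{10s}\,e^{cH(k,s)},$$

*then for every rule there is a true profile on which it violates $s$-JR with probability greater than $1/2$.*

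Together with Theorem 4.1, this gives Equation (1). Indeed, its lower bound is trivial if $e^{cH}<200$, and otherwise we apply the theorem to the largest integer $n$ in the stated range.

The proof appears in Appendix B. We begin with a distribution over ballots that treats $4k$ alternatives symmetrically, so that some alternative $x$ is rarely elected. We then add a group of voters who approve only $x$. To conceal them, we alternately lower and raise the frequency of larger ballots containing $x$, leaving all low-order moments unchanged. Symmetry supplies the necessary room, because a large ballot can serve as cover for any of its members. The high-order moments do change, but the noise nearly erases them.

Theorem 4.1 assumes that the predictor is known. If error rates vary across voters in an unknown way, then additional voters are of no help.

**Proposition 5.2.** *Suppose that each voter is predicted either perfectly or by the binary predictor with false positive rate $p\in(0,1)$ and no false negatives, and the rule is not told which. If $m\ge4k$, $s\le pk/2$, and $n\ge20/p$, then every rule violates $s$-JR with probability greater than $1/2$ on some instance.*

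*Proof.* When all predictions are independent Bernoulli$(p)$ bits, some $x$ is elected with probability at most $1/4$. Generate voters independently as follows. With probability $p$, the voter approves only $x$ and has the noisy predictor. Otherwise she disapproves $x$, approves each other alternative independently with probability $p$, and is predicted perfectly.

The predictions are then independent Bernoulli$(p)$ bits. By a Chernoff bound, at least $pn/2\ge sn/k$ voters approve only $x$, except with probability $e^{-pn/8}<1/10$. The rule thus fails with probability greater than $1/2$, and averaging yields a fixed instance. $\square$

## 6 Results for Specific Predictors

We use two elementary estimates. If $\nu(\rho)\le v_0+\rho v_1$ for all $\rho$, then $f(j)\le kv_0/(s^2j^3)+v_1/(sj)$, so

$$H=O\big((kv_0/s^2)^{1/3}+v_1/s\big). \tag{4}$$

If $\nu(\rho)\ge v$ for all $\rho$, where $0<v\le1$, then taking $j=(kv/s^2)^{1/3}/e$ in Equation (3) gives

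$$H\ge(kv/s^2)^{1/3}. \tag{5}$$

Say that a predictor *certifies approval* if some $y\in\mathcal Y$ has $P_0(y)=0<P_1(y)$.

**Corollary 6.1.** *Fix a predictor, on which the implicit constants may depend, and let $k\ge32$ and $m\ge4k$.*

1. *If it certifies approval, then $O(k^5\log m)$ voters suffice for JR, and $k^{O(1)}\log m$ suffice for EJR+.*
2. *Otherwise, JR requires $\exp(\Omega(k^{1/3}))$ voters for large $k$, and $\exp(O(k^{1/3}))\log m$ suffice.*

*Proof.* In the first case, $X=\mathbf 1[Y=y]/P_1(y)$ is unbiased and has zero variance under $P_0$. Equation (4) gives $H=O(1)$.

In the second case, the divergence $\chi^2(P_1\|P_0)$ is finite. For unbiased $X$, the Cauchy–Schwarz inequality gives

$$1=(\mathbb E_{P_1}[X]-\mathbb E_{P_0}[X])^2\le\chi^2(P_1\|P_0)\operatorname{Var}_{P_0}[X].$$

Hence $\nu$ lies between two positive constants, and $H(k,1)=\Theta(k^{1/3})$. Both parts now follow from Theorems 4.1 and 5.1. $\square$

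**Corollary 6.2.** *Consider a binary predictor with $p,q\le1/3$. Let $m\ge4k$ and $n\ge(C'k^5\ln m)^2$, for a sufficiently large universal constant $C'$. The least $s$ for which some rule satisfies $s$-JR with probability at least $2/3$ on every true profile is*

$$\Theta\left(1+\frac{\sqrt{pk}}{(\ln n)^{3/2}}\right).$$

*Proof.* The unique unbiased function is $X=(Y-p)/(1-p-q)$. Its variance lies in $[p,9p]$ under $P_0$, and is at most $2$ under $P_1$. Therefore

$$(pk/s^2)^{1/3}\le H\le O\big(1+(pk/s^2)^{1/3}\big).$$

Let $s_0=\sqrt{pk}/(\ln n)^{3/2}$, and let $K$ be a large universal constant. If $Ks_0\le s\le k$, then $e^{CH}=O(\sqrt n)$ and Theorem 4.1 applies. For $s>k$ the axiom is vacuous. If $1\le s\le s_0/K$, then $s\le k/32$ and $H\ge K^{2/3}\ln n$, so Theorem 5.1 applies. $\square$

Finally, suppose that each vote is revealed correctly with probability $\gamma\le1/2$, and is otherwise missing. An unbiased $X$ that takes the value $b$ on missing votes has variances $b^2(1-\gamma)/\gamma$ and $(1-b)^2(1-\gamma)/\gamma$. Minimizing over $b$ gives $\nu(\rho)=\frac{1-\gamma}{\gamma}\cdot\frac\rho{1+\rho}$. For $s=1$ it follows that $1/(4\gamma j)\le f(j)\le1/(\gamma j)$, and so

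$$H(k,1)=\begin{cases}\Theta(1/\gamma)&\text{if }\gamma\ge1/\sqrt k,\\[2pt] \Theta\Big(\sqrt k\,\ln\dfrac{e}{\gamma\sqrt k}\Big)&\text{if }\gamma<1/\sqrt k.\end{cases}$$

In particular, when $m\ge4k$ is polynomial in $k$, JR is attainable with polynomially many voters exactly when $\gamma=\Omega(1/\log k)$.

## 7 Discussion

Overall accuracy does not determine whether a predictor supports proportional representation. A predictor that abstains, or misses approvals, can be far more useful than a more accurate one that occasionally invents them. This suggests that virtual voters should be trained and validated with particular attention to false positives.

The constants in Equation (1) are far apart, so the theorems describe growth rates and should not be read as practical sample sizes. For EJR+, a factor of $\log k$ separates the exponents in our two bounds. The positive results use independence of errors, which learned models need not satisfy. Extending them to correlated errors, and to ranked ballots under the Kendall tau Mallows model, remains open.

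## References

Aziz, H.; Brill, M.; Conitzer, V.; Elkind, E.; Freeman, R.; and Walsh, T. 2017. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48(2).

Aziz, H.; Elkind, E.; Huang, S.; Lackner, M.; Sánchez-Fernández, L.; and Skowron, P. 2018. On the complexity of extended and proportional justified representation. In *AAAI*.

Boehmer, N.; Fish, S.; and Procaccia, A. D. 2025. Generative social choice: The next generation. In *ICML*.

Brill, M., and Peters, J. 2023. Robust and verifiable proportionality axioms for multiwinner voting. In *EC*.

Caragiannis, I.; Kaklamanis, C.; Karanikolas, N.; and Krimpas, G. A. 2020. Evaluating approval-based multiwinner voting in terms of robustness to noise. In *IJCAI*.

Chandak, N.; Goel, S.; and Peters, D. 2024. Proportional aggregation of preferences for sequential decision making. In *AAAI*.

De, A.; O'Donnell, R.; and Servedio, R. A. 2020. Sharp bounds for population recovery. *Theory of Computing* 16.

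DeVore, R. A., and Lorentz, G. G. 1993. *Constructive Approximation*. Springer.

Dvir, Z.; Rao, A.; Wigderson, A.; and Yehudayoff, A. 2012. Restriction access. In *ITCS*.

Fish, S.; Gölz, P.; Parkes, D. C.; Procaccia, A. D.; Rusak, G.; Shapira, I.; and Wüthrich, M. 2024. Generative social choice. In *EC*.

Halpern, D.; Kehne, G.; Procaccia, A. D.; Tucker-Foltz, J.; and Wüthrich, M. 2023. Representation with incomplete votes. In *AAAI*.

Kahn, J.; Linial, N.; and Samorodnitsky, A. 1996. Inclusion-exclusion: Exact and approximate. *Combinatorica* 16(4).

Kahng, A.; Lee, M. K.; Noothigattu, R.; Procaccia, A. D.; and Psomas, C.-A. 2019. Statistical foundations of virtual democracy. In *ICML*, 3173–3182.

Kehne, G. 2026. Proportionality from sampled approvals. arXiv:2606.10446.

Lindeboom, F.; Brehm, M.; Grossi, D.; and Murukannaiah, P. 2025. Diverse committees with incomplete or inaccurate approval ballots. arXiv preprint.

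Linial, N., and Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica* 10(4).

Moitra, A., and Saks, M. 2013. A polynomial time algorithm for lossy population recovery. In *FOCS*.

Noothigattu, R.; Gaikwad, S. S.; Awad, E.; Dsouza, S.; Rahwan, I.; Ravikumar, P.; and Procaccia, A. D. 2018. A voting-based system for ethical decision making. In *AAAI*.

Polyanskiy, Y.; Suresh, A. T.; and Wu, Y. 2017. Sample complexity of population recovery. In *COLT*.

Špalek, R. 2008. A dual polynomial for OR. arXiv:0803.4516.

Wu, Y., and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2).

# Appendix

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.1

The monotonicity properties of $\nu$ imply that

$$jf(j)\text{ is nonincreasing},\qquad j^3f(j)\text{ is nondecreasing}. \tag{6}$$

Thus $f$ is continuous and strictly decreasing, and $f(j)\to\infty$ as $j\to0$. Take $d=\sqrt{k/s}$ if $f(\sqrt{k/s})\ge1$, and otherwise let $d$ solve $f(d)=1$.

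By Equation (6), $f(d/e)\ge eF$, so $H\ge(d/e)\ln(eF)$. Values $j>d$ contribute nothing to $H$. For $j\le d$,

$$j\ln f(j)\le j\ln F+3j\ln(d/j)\le d\ln F+3d/e\le2d\ln(eF).\qquad\square$$

### A.2 Proof of Lemma 3.2

We first bound the derivatives of $g$. The bound improves away from $0$, and this is why false negatives cost less than false positives.

**Claim A.1.** *For every integer $j\ge1$ and every $y\in[0,k]$,*

$$g^{(j)}(y)^2\le B^2\left(e^2\min\Big\{\frac{16\omega^4}{s^2j^2},\,\frac{\omega^2}{sy}\Big\}\right)^j,$$

*where division by $y=0$ is read as $+\infty$.*

*Proof.* We use Bernstein's classical growth inequality (DeVore and Lorentz, 1993, Chapter 4). It states that if $|g|\le B$ on $[0,2k]$, and $z\in\mathbb C$ satisfies $|z|+|2k-z|=2k\cosh\beta$ with $\beta\ge0$, then $|g(z)|\le Be^{\beta\deg g}$.

Let $|z-y|=R$. Then $|z|-\operatorname{Re}z\le2R$. For $y>0$, the inequality $2y|z|\le|z|^2+y^2$ also gives $|z|-\operatorname{Re}z\le R^2/(2y)$. Both bounds hold with $2k-z$ in place of $z$, because $2k-y\ge y$. Adding them,

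$$k\beta^2\le2k(\cosh\beta-1)\le\min\{4R,\,R^2/y\}.$$

Choose $R=\max\{sj^2/(4\omega^2),\,j\sqrt{sy}/\omega\}$. Then $k\beta^2\le sj^2/\omega^2$, so $\beta\deg g\le j$ on the whole circle. Cauchy's estimate gives $|g^{(j)}(y)|\le Bj!\,e^j/R^j\le B(ej/R)^j$, which is the claim. $\square$

We now construct the estimator. If $\nu\equiv0$, some unbiased $X$ equals the true vote almost surely, and the lemma is immediate. Otherwise take $d$ and $F$ from Lemma 3.1. Let $X$ attain $\nu(sd^2/k)$, and write $v_b=\operatorname{Var}_{P_b}[X]$. By the definition of $F$,

$$kv_0\le Fs^2d^3,\qquad v_1\le Fsd. \tag{7}$$

Fix the voter $i$, and write $a_w=a_{iw}$, $X_w=X(Y_{iw})$, and $u=u_i(W)$. Let $G$ be the multilinear polynomial in $(z_w)_{w\in W}$ that agrees with $g(\sum_wz_w)$ on $\{0,1\}^W$. Explicitly,

$$G(z)=\sum_{r=0}^{|W|}g(r)\,[t^r]\prod_{w\in W}(1-z_w+z_wt),$$

where $[t^r]$ extracts a coefficient. This can be evaluated in $O(k^2)$ operations. Define

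$$T_i(W,x)\triangleq X_x\cdot G\big((X_w)_{w\in W}\big).$$

By independence and multilinearity, its expectation is $a_x\,g(u)$.

To bound the second moment, expand $G$ around $a=(a_w)_{w\in W}$. The products $\prod_{w\in S}(X_w-a_w)$ are orthogonal, so

$$\mathbb E[G^2]=\sum_{S\subseteq W}(\partial_SG(a))^2\prod_{w\in S}v_{a_w}. \tag{8}$$

The empty set contributes at most $B^2$. For $|S|=j\ge1$, the derivative $\partial_SG(a)$ is the $j$-th forward difference of $g$ at $u'=u_i(W\setminus S)$. It vanishes if $j>\deg g$. By the mean value theorem for differences, it equals $g^{(j)}(y)$ for some $y\in[u',u'+j]\subseteq[0,k]$, and then $u\le y+j$.

Fix $j$, and take the $y$ corresponding to a set of size $j$ with the largest $|\partial_SG(a)|$. We have

$$\sum_{|S|=j}\prod_{w\in S}v_{a_w}\le\frac{(kv_0+uv_1)^j}{j!}\le\Big(\frac ej\,(kv_0+jv_1+yv_1)\Big)^j.$$

Apply Claim A.1, pairing the first term of its minimum with $kv_0+jv_1$ and the second with $yv_1$. By Equation (7) and $s\ge1$, the sets of size $j$ contribute at most

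$$B^2\left(16e^3F\Big(\frac{\omega^4d^3}{j^3}+\frac{\omega^4d}{j^2}+\frac{\omega^2d}{j}\Big)\right)^j\le B^2F^j\Big((J/j)^j+(J/j)^{3j}\Big)$$

to Equation (8), where $J\triangleq48e^3\omega^2(1+d)$.

Either $F=1$ or $\deg g\le\omega d$, so $F^j\le F^{\omega d}$ for every contributing $j$. Furthermore, $\sum_{j\ge1}(J/j)^j\le e^J$, and therefore $\sum_{j\ge1}(J/j)^{3j}\le e^{3J}$. Lemma 3.1 now gives

$$\mathbb E[G^2]\le3B^2F^{\omega d}e^{3J}\le B^2e^{O(\omega^2(1+H))}.$$

Finally, Equation (7) and $sd^2\le k$ imply $\mathbb E[X_x^2]\le1+v_0+v_1\le1+2Fsd$. If $F>1$ then $d\ge1$, so $F\le F^d$ in all cases. Thus $\mathbb E[X_x^2]\le se^{O(1+H)}$. Since $X_x$ is independent of $(X_w)_{w\in W}$, multiplying the two bounds completes the proof. $\square$

### A.3 Proof of Lemma 3.3

Let $D=\lceil2\sqrt{L/\sigma}\rceil\ge2$ and $\lambda=L/D^2$, so that $\sigma/9\le\lambda\le\sigma/4$. Writing $\mathsf T_D$ for the Chebyshev polynomial of degree $D$, define

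$$h_\sigma(y)=\frac{\lambda\,\big(1-\mathsf T_D(1-2y/L)\big)}{2y},\qquad\text{equivalently}\qquad h_\sigma(L\sin^2\alpha)=\frac{\sin^2D\alpha}{D^2\sin^2\alpha}.$$

This polynomial has degree $D-1\le2\sqrt{L/\sigma}$, with $h_\sigma(0)=1$ and $h_\sigma'(0)=-(D^2-1)/(3L)$. Its roots, with multiplicity, are $y_j=L\sin^2(j\pi/D)\ge4\lambda$ for $j=1,\dots,D-1$. Hence

$$h_\sigma(y)=\prod_j\Big(1-\frac y{y_j}\Big),\qquad \frac1{4\lambda}\le\sum_j\frac1{y_j}\le\frac1{3\lambda}.$$

For $0\le y\le4\lambda$ every factor lies in $[0,1]$, so

$$1-\frac y{3\lambda}\le h_\sigma(y)\le e^{-y/(4\lambda)}\le\frac{4\lambda}{4\lambda+y}.$$

For $4\lambda\le y\le L$,

$$1-\frac y{3\lambda}<0\le h_\sigma(y)\le\frac\lambda y\le\frac{4\lambda}{4\lambda+y}.$$

The lemma follows from the bounds on $\lambda$. $\square$

## B Proof of Theorem 5.1

The range of $n$ is empty unless $H\ge(\ln100)/c$. By taking $c$ small, we may therefore assume that $H$ exceeds any given universal constant. In particular, $\nu\not\equiv0$.

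Fix a set $A'\subseteq A$ of $4k$ alternatives. No voter will approve anything outside $A'$. Let $D\ge1$ be an integer, chosen below, such that $U\triangleq32sD^2\le k$. Set $\theta=2s/k$, and for $j=-D,\dots,D$ let

$$b_j\triangleq32sj^2,\qquad \xi_j\triangleq(-1)^j\binom{2D}{D+j}\Big/\binom{2D}D.$$

Then $\xi_0=1$ and $|\xi_j|\le1$. A finite difference of order $2D$ annihilates polynomials of degree below $2D$. Since $b_j$ is quadratic in $j$,

$$\sum_j\xi_j\,P(b_j)=0\quad\text{for every polynomial $P$ of degree less than $D$.} \tag{9}$$

### The Ballots

Define a distribution $\mu$ over true ballots as follows. For each $j\ne0$, with probability $8s/(b_j+1)$, the ballot is a uniformly random subset of $A'$ of size $b_j+1$. These probabilities sum to at most $\frac12\sum_{j\ge1}j^{-2}<1$. With the remaining probability, the ballot is $A'$.

For $x\in A'$, let $Q_{x,j}$ be the uniform distribution over subsets of $A'$ of size $b_j+1$ that contain $x$. Define

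$$\mu_x\triangleq\mu+\theta\sum_{j=-D}^D\xi_jQ_{x,j}.$$

**Lemma B.1.** *$\mu_x$ is a probability distribution, and it gives the ballot $\{x\}$ probability $\theta$.*

*Proof.* Its total mass is $1$ by Equation (9). For $j\ne0$, the $j$-th component of $\mu$, restricted to ballots containing $x$, equals

$$\frac{8s}{b_j+1}\cdot\frac{b_j+1}{4k}\,Q_{x,j}=\theta\,Q_{x,j}.$$

Since $\xi_j\ge-1$, it follows that $\mu_x$ is nonnegative. Only the term $j=0$ places mass on $\{x\}$. $\square$

### The Predictions

Let $\tilde\mu$ and $\tilde\mu_x$ be the distributions of one voter's predictions when her true ballot is drawn from $\mu$ and $\mu_x$, respectively. Let $K\triangleq2^{20}$.

**Lemma B.2.** *If $f(D)\ge K$, then the total variation distance between $\tilde\mu$ and $\tilde\mu_x$ is at most $\frac sk\,(K/f(D))^{D/2}$.*

*Proof.* Let $\ell=4k-1$. Let $Z_u$ be the distribution of the predictions on $A'\setminus\{x\}$ when a uniformly random set of $u$ of these $\ell$ alternatives is approved. Under every $Q_{x,j}$, the other predictions are independent of these and have the same distribution. The distance in question is therefore $\frac\theta2\|\zeta\|_1$, where $\zeta\triangleq\sum_j\xi_jZ_{b_j}$.

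Let $\rho=U/\ell$, so that $sD^2/k\le\rho\le1/2$. Put $P_\rho=(1-\rho)P_0+\rho P_1$, and on its support let

$$\psi=\frac{P_1-P_0}{P_\rho},\qquad I=\mathbb E_{P_\rho}[\psi^2]>0.$$

Then $\mathbb E_{P_\rho}[\psi]=0$, and $P_b/P_\rho=1+(b-\rho)\psi$ for $b\in\{0,1\}$. Consequently $X=\rho+\psi/I$ is unbiased. By the law of total variance,

$$\frac1I=\operatorname{Var}_{P_\rho}[X]\ge(1-\rho)\operatorname{Var}_{P_0}[X]+\rho\operatorname{Var}_{P_1}[X]\ge\frac{\nu(\rho)}2\ge\frac{f(D)s^2D^3}{2k}. \tag{10}$$

Expand the product of the $\ell$ likelihood ratios, and average over the approved set. The density of $Z_u$ with respect to $P_\rho^{\otimes\ell}$ is then

$$\sum_{S\subseteq A'\setminus\{x\}}\frac{E_{|S|}(u)}{\binom\ell{|S|}}\prod_{w\in S}\psi(Y_w),\qquad E_r(u)\triangleq[t^r]\,\big(1+(1-\rho)t\big)^u(1-\rho t)^{\ell-u}.$$

The binomial theorem shows that $E_r$ is a polynomial in $u$ of degree at most $r$. By Equation (9), all terms with $|S|<D$ cancel in the density of $\zeta$. For $r\ge1$ and integers $0\le u\le U$, comparing coefficients with $e^{(u+\rho\ell)t}$ gives

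$$|E_r(u)|\le\frac{(2U)^r}{r!}\le\Big(\frac{2eU}r\Big)^r.$$

Under $P_\rho^{\otimes\ell}$, the products $\prod_{w\in S}\psi(Y_w)$ are orthogonal and have second moment $I^{|S|}$. Using the Cauchy–Schwarz inequality and $\binom\ell r\ge(\ell/r)^r$,

$$\|\zeta\|_1^2\le\sum_{r=D}^\ell\frac{I^r}{\binom\ell r}\Big(\sum_j\xi_jE_r(b_j)\Big)^2\le(2D+1)^2\sum_{r\ge D}\Big(\frac{4e^2U^2I}{r\ell}\Big)^r.$$

By Equation (10), together with $r\ge D$ and $\ell\ge3k$, the base of each power is at most $\eta\triangleq2^{15}/f(D)\le1/2$. Hence

$$\|\zeta\|_1^2\le9^D\cdot2\eta^D\le(18\eta)^D\le(K/f(D))^D.\qquad\square$$

### Putting It All Together

Take $d$ and $F$ from Lemma 3.1. We choose $D$ in two cases.

- If $d\ge eK$, let $D=\lfloor d/(eK)\rfloor\ge d/(2eK)$. Then $32sD^2\le sd^2\le k$, and Equation (6) gives $f(D)\ge eKF$. Therefore $(K/f(D))^{D/2}\le(eF)^{-d/(4eK)}$.
- If $d<eK$, then $\ln(eF)\ge H/(2eK)$. Since $H$ is large, $F\ge eK^2$, and so $d=\sqrt{k/s}\ge1$. Let $D=1$, which is allowed because $32s\le k$. Then $f(D)\ge F$, and $(K/f(D))^{D/2}\le(eF)^{-1/4}\le(eF)^{-d/(4eK)}$.

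In both cases, Lemmas 3.1 and B.2 bound the distance between $\tilde\mu$ and $\tilde\mu_x$ by $\frac sk e^{-H/(8eK)}$. Take $c\le1/(8eK)$. For $n$ independent voters, the distance between the two distributions of predictions is then at most $n\frac sk e^{-cH}\le1/10$.

Now fix a rule. When ballots are drawn independently from $\mu$, some $x\in A'$ is elected with probability at most $k/|A'|=1/4$. When they are drawn from $\mu_x$, this $x$ is therefore elected with probability at most $1/4+1/10$. Moreover, $\theta n\ge20$. By Lemma B.1 and a Chernoff bound, at least $\theta n/2=sn/k$ voters approve only $x$, except with probability $e^{-\theta n/8}<1/10$.

With probability greater than $1/2$, then, these voters are present and $x$ is not elected, which violates $s$-JR. By averaging, some fixed true profile has failure probability greater than $1/2$. $\square$
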